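\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=magenta]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Serial Monopoly with Strategic Quasi-patient Users:\\
Large Blocks and Strictly Regular Demand\\ Force the Cournot Price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Serial Monopoly with Strategic Quasi-patient Users}
\institute{}
\maketitle

\begin{abstract}
Monopolistic pricing lets each block leader choose the fee for his block. It was
proposed to protect fee revenue when blocks are large. Penna and
Schneider~\cite{PS} studied it for \emph{quasi-patient} users, whose pending
transactions survive each round with probability $\delta$. They assumed truthful
bids, showed that prices can fluctuate forever, and left strategic users open.

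We study the strategic game between myopic leaders and a continuum of users. Let
$n=1/(1-\delta)$ be the expected lifetime of a transaction, and let $c$ be the
price of a \emph{Cournot oligopoly with $n$ firms}. If demand is strictly regular
and a block can hold $n$ rounds of demand at price $c$, the game has a
\emph{unique} subgame perfect equilibrium, in which the price is $c$ after every
history. Strategies may be random and depend on the whole past. The equilibrium
obtains at least a fraction $1-\delta$ of the monopoly revenue and a fraction
$\delta$ of the optimal welfare. With large blocks and concave demand, patience
may also vary across users, independently of their values. Under a sharp bound on
its spread, every equilibrium path stays at the Cournot price for the \emph{mean}
lifetime. For every block size and every demand with a continuous positive
density, equilibria exist and none goes below the Cournot price. Uniqueness does
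need a condition on the block size: with linear demand and suitably small blocks,
there is an interval of equilibrium prices.
\end{abstract}

\section{Introduction}
A blockchain needs fee revenue to pay for its security. Under pay-your-bid
pricing this revenue comes from congestion, and it disappears when blocks are
large. Lavi et al.~\cite{LSZ} therefore proposed \emph{monopolistic pricing}: the
leader of a block chooses one price, and every included transaction pays it. If
users care only about the next block, truthful bidding is nearly optimal in large
markets~\cite{LSZ,Yao}, and the leader earns the monopoly revenue however large
the block is.

Transactions that miss a block, however, stay in the mempool. Nisan~\cite{Nisan}
showed that this pent-up demand makes the prices of successive leaders fluctuate
when users are truthful and wait forever. Penna and Schneider~\cite{PS} introduced
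\emph{quasi-patient} users, whose transactions survive each round with probability
$\delta$, and showed that the fluctuations persist for $\delta$ near one.

A user who can wait has a reason not to bid her value. A lower bid lets her skip
expensive blocks, so each leader competes with his successors. For fully patient
users, Nisan found that strategic bidding stabilizes the price at the
market-clearing level, which is zero when blocks are large. The mechanism thus
earns the full monopoly revenue at $\delta=0$ and nothing at $\delta=1$. Whether
it serves its purpose depends on the following question.
\begin{quote}
\emph{Which prices do serial monopolists charge to users who are both strategic
and quasi-patient, and how much revenue and welfare result?}
\end{quote}

\subsection{Our Contributions}
We make the users in the model of~\cite{PS} strategic and consider all subgame
perfect equilibria. As in that model, users form a continuum and leaders are
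myopic. Values have a continuous positive density, and the risk of expiry is the
only cost of waiting. Write $Q$ for the daily demand and $n=1/(1-\delta)$. The
\emph{Cournot price} $c$ is the smallest solution of
\begin{equation}\label{eq:foc}
 Q(c)=n\cdot c\cdot|Q'(c)|\ ,
\end{equation}
which is the first-order condition for $n$ firms with zero costs that compete in
quantities. We call blocks \emph{large} if their size is at least $nQ(c)$.

\begin{itemize}
\item \emph{A unique equilibrium (Theorem~\ref{thm:main}).} With large blocks and
strictly regular demand, there is exactly one equilibrium. Every leader posts $c$,
whatever the mempool contains, and a user of value $v\ge c$ bids
$(1-\delta)v+\delta c$. Regularity can be replaced by a weaker condition, which is
also necessary up to ties.
\item \emph{Revenue and welfare (Theorem~\ref{thm:welfare}).} This equilibrium
obtains at least $1-\delta$ of the monopoly revenue and at least $\delta$ of the
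optimal welfare. Both bounds are tight under the weaker condition.
\item \emph{Unequal patience (Theorem~\ref{thm:mixed}).} Suppose that blocks are
large, demand is concave, and patience takes finitely many levels, independent of
value. Under a sharp bound on the spread of these levels, every equilibrium path
stays at the Cournot price with $n$ equal to the mean lifetime.
\item \emph{A general lower bound (Theorem~\ref{thm:floor}).} For every block
size, without regularity, and with finitely many patience levels that may be
correlated with value, equilibria exist and none prescribes a price below the
Cournot price.
\item \emph{Small blocks (Theorem~\ref{thm:small}).} For linear demand and every
$\delta\in(0,1)$, there are block sizes with an interval of equilibrium prices.
\end{itemize}

To see where \eqref{eq:foc} comes from, suppose that the price has long been $p$
and is expected to stay there. Just below $p$, about $n$ rounds of arrivals are
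waiting, so a price cut of $\eps$ gains $n\eps|Q'(p)|$ users. A rise of $\eps$
loses the users with $v-p-\eps<\delta(v-p)$, and there are again $n\eps|Q'(p)|$ of
them. The leader sells $Q(p)$, but his demand is $n$ times as steep as $Q$ on both
sides. The slopes agree because, in the model of~\cite{PS}, one parameter governs
both the backlog and the cost of waiting.

This identifies a candidate price. The main work is to exclude everything else,
including price cycles, random sales, and beliefs that punish a deviating leader.
We bound prices from below by comparing the time since the last sale with the time
until the next one. We bound them from above by counting revenue twice, by blocks
and by arrival cohorts.

\subsection{Related Work}
\paragraph{Monopolistic pricing.}
The closest works are~\cite{Nisan} and~\cite{PS}, from which we take the model.
Penna and Schneider list strategic behavior, patience correlated with price, and
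social welfare as open directions. We treat all three for strategic users; we do
not study their truthful dynamics. Nisan's strategic result concerns $\delta=1$
and uses his own notion of equilibrium for bids. Lavi et al.~\cite{LSZ} and
Yao~\cite{Yao} treat $\delta=0$ with finitely many users. For other fee
mechanisms, users who wait are studied in~\cite{BN,HLM,KN}.

\paragraph{Durable goods.}
The idea that a seller competes with future prices is due to Coase~\cite{Coase}.
Our treatment of a continuum of buyers, and the cutoff form of their decisions,
follow Gul et al.~\cite{GSW}. When new buyers keep arriving, a long-lived seller
may hold periodic sales~\cite{CGS}, and Sobel~\cite{Sobel} proves a folk theorem.
These results give no reason to expect a constant price or uniqueness here. Kaya
and Liu~\cite{KL} study short-lived sellers who face a single buyer. Satterthwaite
and Shneyerov~\cite{SS} study steady states of a matching market with random exit.
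Dutta et al.~\cite{DMW} show that buyers who anticipate a price war help
long-lived firms to collude, and Theorem~\ref{thm:small} adapts this idea to
myopic sellers. We also use Myerson's envelope argument~\cite{Myerson} and, for
existence, the method of Abreu et al.~\cite{APS} with public randomization as
in~\cite{HRR}. We know of no earlier result that singles out the Cournot price
among all equilibria of such a market.

\section{Model}\label{sec:model}
The market runs in rounds $t=1,2,\dots$ and starts with an empty mempool.
\begin{itemize}
\item \emph{Daily demand}: In each round a continuum of users arrives. The mass
with value above $v$ is $Q(v)=\int_v^1 f$, where $f$ is continuous on $[0,1]$ and
positive on $(0,1)$. We put $Q(v)=0$ for $v\ge1$.
\item \emph{Leader}: An independent public signal, uniform on $[0,1]$, is drawn. A
new leader then posts a price $p_t\in[0,1]$. His payoff is the revenue of his
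block, which has size $s\in(0,\infty]$.
\item \emph{Users}: Each pending user accepts or declines. If a mass $d$ accepts,
each accepting user is included with probability $\theta_t=\min(1,s/d)$. An
included user of value $v$ leaves with payoff $v-p_t$.
\item \emph{Patience}: A user who is not included stays for the next round with
probability $\delta\in[0,1)$, and otherwise leaves with payoff zero. We write
$n=1/(1-\delta)$.
\end{itemize}
Theorems~\ref{thm:mixed} and~\ref{thm:floor} allow finitely many \emph{classes} of
users. Class $i$ has a continuous density $f_i\ge0$, demand $Q_i$, patience
$\delta_i<1$ and lifetime $n_i=1/(1-\delta_i)$. In that case $f=\sum_i f_i$,
$Q=\sum_iQ_i$ and $N=\max_i n_i$. Otherwise there is one class, and we omit the
index.

A \emph{history} $h$ lists the past signals and prices and the current signal.
Strategies are Borel measurable. They prescribe a price $p(h)$ at each history,
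and a decision for each pending user after each history and each posted price. A
single user affects neither the history nor the aggregate mempool. Any
randomization by the leaders can be carried out with the signal.

\begin{definition}
A strategy profile is a (subgame perfect) \emph{equilibrium} if, at every history
$h$, the price $p(h)$ maximizes the leader's revenue, and, after every history and
every posted price, each pending user's strategy maximizes her expected payoff.
\end{definition}

\begin{remark}
In~\cite{LSZ,Nisan,PS} users submit bids. A bid $b$ is the rule that accepts the
prices below $b$, and our definition requires this rule to be optimal at every
price. Without such a requirement, a continuum of users could pool on any bid,
even when $\delta=0$. The equilibrium of Theorem~\ref{thm:main} uses bids that are
never revised, so it remains an equilibrium when bids are irrevocable.
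\end{remark}

\paragraph{Cutoffs and pent-up demand.}
Fix an equilibrium, a history, a posted price $p$ and a class. Let $W(v)$ be the
optimal payoff of a user of value $v$ who reaches the next round. We define it for
all $v\ge0$, although values above one have no mass. It is a supremum of affine
functions with slopes in $[0,1]$, and $W(0)=0$. Hence
\begin{equation}\label{eq:cutoff}
 x-p=\delta W(x)
\end{equation}
has a unique solution $x$, the \emph{cutoff}. Users above $x$ must accept and users
below $x$ must decline; we let the indifferent user decline. If $p$ and all later
prescribed prices are at least $m$, then $0\le W(v)\le(v-m)^+$, and so
\begin{equation}\label{eq:range}
 p\le x\le m+n(p-m)\ .
\end{equation}
The users pending in round $t$ have density $A_tf$, where the \emph{depth} $A_t$
satisfies
\begin{equation}\label{eq:depth}
 A_1=1\ ,\qquad
 A_{t+1}(v)=1+\delta A_t(v)\bigl(1-\theta_t\mathbf 1\{v>x_t\}\bigr)\ .
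\end{equation}
By induction, $A_t$ is nonincreasing with values in $[1,n]$ after every history.
The total demand $D_t(x)$ is the pending mass above $x$, so $Q\le D_t\le nQ$. As
in~\cite{PS}, we write $a_k=1+\delta+\dots+\delta^{k-1}=n(1-\delta^k)$, with
$a_0=0$.

\paragraph{Key quantities.}
Let $p_{mon}$ maximize $pQ(p)$, and let $\texttt{REV}_{mon}$ be the maximum. The
market-clearing price is $p_{eq}=\min\{p\ge0:Q(p)\le s\}$.

\begin{definition}\label{def:c}
The \emph{Cournot price} is
$c=\min\bigl\{p\in[0,1]: p\sum_i n_if_i(p)\ge Q(p)\bigr\}$.
\end{definition}
This set is closed, contains $p_{mon}$ and does not contain $0$. Thus
$0<c\le p_{mon}<1$, and equality holds at $c$. For one class this is
\eqref{eq:foc}, and $c\to0$ as $\delta\to1$.

\section{The Equilibrium Price with Large Blocks}\label{sec:large}
Define the bid $b(v)=\min\{v,(1-\delta)v+\delta c\}$. We consider demand functions
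for which a leader who faces one round of these bids loses by raising the price
above $c$:
\begin{equation}\label{eq:U}
 \Lambda(x):=cQ(c)-b(x)Q(x)>0\qquad\text{for all }x>c\ .\tag{U}
\end{equation}
Demand is \emph{strictly regular} if $\varphi(v)=v-Q(v)/f(v)$ is strictly
increasing on $(0,1)$. This includes all concave and log-concave $Q$. It implies
\eqref{eq:U}, because $\Lambda(c)=0$, $\varphi(c)=-(n-1)c$, and
\begin{equation}\label{eq:Lprime}
 \Lambda'(x)=(1-\delta)f(x)\bigl(\varphi(x)-\varphi(c)\bigr)
 \qquad\text{for }c<x<1\ .
\end{equation}

\begin{theorem}\label{thm:main}
Let there be one class, and let $s\ge nQ(c)$.
\begin{enumerate}
\item If \eqref{eq:U} holds, the following is an equilibrium. After every history
the leader posts $c$, and a user of value $v$ accepts the prices below $b(v)$.
\item If \eqref{eq:U} holds, this is the only equilibrium, up to the decisions of
indifferent users.
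\item If $\Lambda(x)<0$ for some $x>c$, the first leader does not post $c$ in any
equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}[Idea]
The full proof is in Appendix~\ref{app:main}. By Theorem~\ref{thm:floor} below, no
price under $c$ is ever expected. Each leader can therefore sell to all pending
users above $c$ by posting $c$, and his revenue exceeds this benchmark by a
nonnegative amount. We split this excess among the users and regroup it by arrival
round. The users' incentives and \eqref{eq:U} make each cohort's expected share
nonpositive, and negative if the price at its arrival may exceed $c$. The two sums
differ by a boundary term, which we show tends to zero. All shares must then
vanish.\qed
\end{proof}

In the terms of~\cite{PS}, the minimum admission price and the price of immediate
inclusion both equal $c$. The welfare per round is $\texttt{SW}=\int_c^1vf(v)\,dv$.
No allocation obtains more than $\texttt{OPT}=\int_0^1vf(v)\,dv$ per round on
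average.

\begin{theorem}\label{thm:welfare}
Let there be one class with $\delta\in(0,1)$, let $s\ge nQ(c)$, and assume
\eqref{eq:U}. The equilibrium revenue and welfare per round satisfy
\[
 cQ(c)\ge(1-\delta)\cdot\textup{\texttt{REV}}_{mon}\ ,\qquad
 \textup{\texttt{SW}}\ge\delta\cdot\textup{\texttt{OPT}}\ .
\]
For each $\delta$, neither constant can be improved under these assumptions.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:rest} and~\ref{app:tight}.\qed
\end{proof}

\begin{example}
For $Q(p)=1-p$ we have $c=1/(n+1)$, and blocks are large if $s\ge n^2/(n+1)$. Take
$\delta=1/2$. The truthful dynamics simulated in~\cite{PS}, with $s=1$, move
between about $0.363$ and $1/2$. With strategic users and $s\ge4/3$, the price is
always the duopoly price $1/3$. Revenue is $8/9$ of the monopoly revenue, and
welfare is $8/9$ of the optimum.
\end{example}

When users differ in patience, the price can still be determined by their mean
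lifetime alone.

\begin{theorem}\label{thm:mixed}
Let $Q$ be concave on $[0,1]$, and let $Q_i=\lambda_iQ$ with $\lambda_i>0$ and
$\sum_i\lambda_i=1$. Put $n=\sum_i\lambda_in_i$ and $n_{\min}=\min_in_i$. Assume
that $s\ge nQ(c)$ and
\begin{equation}\label{eq:spread}
 (n-n_{\min})(N-n)<4\,n\,n_{\min}\ .
\end{equation}
Then equilibria exist, and on the path of each of them $p_t=c$ for all $t$ almost
surely. The bound is sharp: for two classes and $Q(p)=1-p$, if the strict reverse
of \eqref{eq:spread} holds, the first leader does not post $c$ in any equilibrium.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:rest} and~\ref{app:tight}.\qed
\end{proof}
For instance, \eqref{eq:spread} holds whenever all lifetimes lie strictly between
$n/5$ and $2n$.

\section{Lower Bounds on the Price for Every Block Size}\label{sec:lower}
The next result needs no assumption beyond those of Section~\ref{sec:model}. It
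shows that strategic waiting cannot drive the revenue to zero as blocks grow.

\begin{theorem}\label{thm:floor}
For any finite set of classes and any $s\in(0,\infty]$, let $p_*=\max(c,p_{eq})$.
\begin{enumerate}
\item In every equilibrium and at every history, the prescribed price is at least
$p_*$ and the leader earns at least $p_*Q(p_*)$.
\item An equilibrium exists.
\end{enumerate}
\end{theorem}

\begin{proof}[Idea]
The full proof is in Appendices~\ref{app:floor} and~\ref{app:rest}. Consider one
class, let $m$ be the infimum of the prescribed prices, and call a price near $m$
a sale. Choose a sale at which the backlog just above $m$ is as young as possible,
say $K$ rounds old. Its depth is at most $n(1-\delta^K)$. Let this leader raise the
price by a small $z$. He still clears the backlog slightly further up, so no sale
follows for $K$ rounds. The cutoff therefore rises by at most $z/(1-\delta^K)$.
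The factors $1-\delta^K$ cancel, and he loses at most about $nzf(m)$ users. If
$m<c$, the rise is profitable.\qed
\end{proof}

\subsection{Uniqueness Depends on the Block Size}
If blocks are small, a leader who cuts the price cannot serve the whole backlog.
Users' beliefs can then sustain high prices, although no leader ever returns. Let
\[
 e_\delta=(1-\delta)\sum_{k\ge0}\frac{\delta^{2k}}{a_{k+1}}\ .
\]

\begin{theorem}\label{thm:small}
Let $Q(p)=1-p$, $\delta\in(0,1)$ and $s\le1/(1+e_\delta)$. Every
$\bar p\in[1-s,\ s/(1+\delta)]$ is the constant price on the path of some
equilibrium.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tight}.\qed
\end{proof}

Take $s=1/(1+e_\delta)$. The interval has positive length, since
$e_\delta<1/(1+\delta)$. Also $a_{k+1}\ge(k+1)\delta^k$ gives
$e_\delta\le\frac{1-\delta}{\delta}\ln\frac1{1-\delta}$. As $\delta\to1$, the
interval therefore tends to the whole range $[0,p_{mon}]$.

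\section{Conclusion and Future Work}
With large blocks and strictly regular demand, serial monopolists who face
strategic quasi-patient users price like a Cournot oligopoly. The number of firms
is the expected number of blocks for which a transaction can wait. The
fluctuations of the truthful dynamics disappear, and the mechanism keeps at least
a fraction $1-\delta$ of the revenue it was designed to collect.

Several questions remain open. We do not determine the smallest block size that
gives uniqueness, or the equilibrium prices when \eqref{eq:U} or
\eqref{eq:spread} fails. Waiting costs other than expiry would break the equality
of slopes behind \eqref{eq:foc}, and we expect price cycles to return in that
case. Finite populations and leaders who produce many blocks are also outside our
analysis.

\appendix
\section{Postponed Proofs}
We prove the lower bound first, since Theorems~\ref{thm:main}
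and~\ref{thm:mixed} use it. Throughout, $\delta^0=1$ and $\delta^\infty=0$.

\subsection{Proof of Theorem~\ref{thm:floor}, Item 1}\label{app:floor}
Fix an equilibrium and let $m=\inf_hp(h)$, where $h$ ranges over all histories, on
or off the path. We show that $m\ge p_*$, and may assume that $m<1$.

\paragraph{The youngest backlog at a sale.}
Say that a round \emph{clears} the level $u$ if all its cutoffs are at most $u$ and
there is no rationing. For a history $h$ of round $t$, let $k(h,u)=t-t'$, where
$t'$ is the last earlier round that cleared $u$, or $t'=0$ if there is none. By
\eqref{eq:depth}, the depths at $h$ satisfy
\begin{equation}\label{eq:age}
 A_i(v)\le n_i\bigl(1-\delta_i^{k(h,u)}\bigr)\qquad\text{for }v>u\ .
\end{equation}
For $\eps>0$ define
\[
 K(\eps)=\min\{k(h,m+\eps):p(h)\le m+\eps\}\ ,\qquad
 \sigma_i(\eps)=1-\delta_i^{K(\eps)}\ .
\]
The minimum is over a nonempty set of positive integers. As $\eps$ decreases, the
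set of histories shrinks and $k(h,m+\eps)$ does not decrease. Hence
$\sigma_i(\eps)$ is monotone and has a limit in $[1-\delta_i,1]$. In particular,
\begin{equation}\label{eq:ratio}
 \sigma_i(z^2)/\sigma_i(Nz)\to1\qquad\text{as }z\downarrow0\ .
\end{equation}

\paragraph{A deviation.}
Let $z>0$ satisfy $m+Nz<1$. Choose $h$ with $p(h)\le m+z^2$ and
$k(h,m+z^2)=K(z^2)$, and let $D_i$ be the total demands at $h$. Suppose that the
leader posts $m+z$ instead. Let $x_i$ be the resulting cutoffs, and let
$q=\sum_iD_i(x_i)$. By \eqref{eq:range}, $m+z\le x_i\le m+Nz$, so $q\ge Q(m+Nz)$.

If $q\ge s$, the deviation earns $(m+z)s$, while $p(h)$ earns at most $(m+z^2)s$.
This is impossible, so $q<s$. Letting $z\to0$ gives $Q(m)\le s$, that is,
$m\ge p_{eq}$.

Since $q<s$, the deviation clears $m+Nz$. Every history $h'$ that comes $j$ rounds
later thus has $k(h',m+Nz)\le j$. If $j<K(Nz)$, the definition of $K$ forces
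$p(h')>m+Nz\ge x_i$. A user of class $i$ and value $x_i$ who declines must
therefore survive $K(Nz)$ rounds to gain anything, and she then gains at most
$x_i-m$. By \eqref{eq:cutoff}, $x_i-m-z\le\delta_i^{K(Nz)}(x_i-m)$, that is,
\begin{equation}\label{eq:shift}
 x_i-m\le z/\sigma_i(Nz)\ .
\end{equation}

\paragraph{Its profit.}
The price $p(h)$ sells at most $\sum_iD_i(m)$, which we write as $q+\ell$. We bound
the depth by $n_i$ on $[m,m+z^2]$ and by \eqref{eq:age} above this interval. Then
\eqref{eq:shift}, \eqref{eq:ratio} and the continuity of $f_i$ give
\[
 \ell\le\sum_in_i\Bigl(z^2+z\,\frac{\sigma_i(z^2)}{\sigma_i(Nz)}\Bigr)
 \max_{[m,m+Nz]}f_i=z\sum_in_if_i(m)+o(z)\ .
\]
The deviation is not profitable, so
\begin{align*}
 0&\ge(m+z)q-(m+z^2)(q+\ell)=(z-z^2)q-(m+z^2)\ell\\
  &\ge z\Bigl(Q(m)-m\sum_in_if_i(m)\Bigr)-o(z)\ .
\end{align*}
Hence $m\sum_in_if_i(m)\ge Q(m)$, and $m\ge c$ by Definition~\ref{def:c}.

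Finally, if a leader posts $p_*$, all cutoffs equal $p_*$ by \eqref{eq:range}.
Since $Q(p_*)\le s$, he sells at least $Q(p_*)$. This proves the revenue
bound.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We prove two lemmas for any number of classes, assuming $s\ge\sum_in_iQ_i(c)$. Fix
an equilibrium and a history $h$. Number the rounds so that $h$ belongs to round
$1$, and take expectations over the equilibrium play from $h$. By
Theorem~\ref{thm:floor} and \eqref{eq:range}, all prices and cutoffs in this play
are at least $c$. Hence there is no rationing.

Cohort $1$ consists of the users with value above $c$ who are pending at $h$. For
$r\ge2$, cohort $r$ consists of those who arrive in round $r$. Consider a user of
value $v$ who is pending in round $r$, and omit her class index. If she survives,
she is included after $w(v)=\inf\{k\ge0:v>x_{r+k}\}$ rounds. Her \emph{balance} is
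\[
 \Gamma_r(v)=\delta^{w}(p_{r+w}-c)-cn(1-\delta^{w})\ ,\qquad w=w(v)\ ,
\]
where the first term is zero if $w=\infty$. It counts $p-c$ when she is included at
price $p$, and $-c$ for each round in which she is left out, all weighted by her
survival probabilities. Let $Y_r$ be the expected total balance of cohort $r$.

\begin{lemma}\label{lem:account}
Let $g:[c,1]\to[0,\infty)$ be nondecreasing and positive on $(c,1]$. If
$Y_r\le-\E\,g(p_r)$ for all $r$, then $p_r=c$ almost surely for all $r$. In
particular, $p(h)=c$.
\end{lemma}
\begin{proof}
Let $q_t$ be the mass included in round $t$, and let $y_t$ be the pending mass
above $c$ that is left out. Posting $c$ would give the cutoff $c$ in every class,
and would sell $q_t+y_t\le s$. The leader's optimality thus gives
\[
 G_t:=(p_t-c)q_t-cy_t\ge0\ .
\]
The total balance of cohorts $1,\dots,T$ equals $G_1+\dots+G_T$ plus the balances
$\Gamma_{T+1}$ of their members who are still pending in round $T+1$. These members
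have mass at most $y_T$, and every balance is at least $-cN$. Hence
$Y_1+\dots+Y_T\ge-cN\,\E y_T$.

By \eqref{eq:range}, the users counted in $y_T$ have values in $(c,c+N(p_T-c)]$,
and their density is at most $N\max f$. With $C=cN^3\max f$, we obtain
\begin{equation}\label{eq:boot}
 \sum_{r=1}^T\E\,g(p_r)\le C\cdot\E[p_T-c]\qquad\text{for all }T\ .
\end{equation}
The right side is bounded, so $\E\,g(p_T)\to0$. By the assumptions on $g$,
$p_T\to c$ in probability. Prices are bounded, so the right side of
\eqref{eq:boot} tends to zero. Every term on the left is therefore zero.\qed
\end{proof}

To compute $Y_r$, fix a class and a round $r$. Let $J$ be independent of the play,
with $\Pr(J\ge k)=\delta^k$ for $k=0,1,\dots$, and let
\[
 X=\min(x_r,\dots,x_{r+J})\ge c\ .
\]
This is the lowest cutoff during a random lifetime. On the event $J=0$, which has
probability $1/n$, we have $X=x_r\ge p_r$. Let $U(v)$ be the expected optimal payoff
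of a user of value $v$ who is pending in round $r$.

\begin{lemma}\label{lem:envelope}
For all $v\ge c$ we have $v-c-U(v)=\E\min(X-c,v-c)$. If a mass $D(x)$ of the users
of this class in cohort $r$ has value above $x$, their expected total balance is
$-\E L(X)$, where
\[
 L(x)=cn\bigl(D(c)-D(x)\bigr)-(x-c)D(x)\ .
\]
\end{lemma}
\begin{proof}
The events $\{v>X\}$ and $\{w(v)\le J\}$ coincide, so
$\alpha(v):=\E\delta^{w(v)}=\Pr(X<v)$. A user of value $v'$ can follow the strategy
of value $v$, which gives $U(v')\ge U(v)+\alpha(v)(v'-v)$. Also $U(c)=0$. Hence
$U(v)=\int_c^v\alpha=\E(v-X)^+$, which is the first claim.

Since $U(v)=\E[\delta^w(v-p_{r+w})]$, we get
\begin{align*}
 \E\Gamma_r(v)&=\alpha(v)(v-c)-U(v)-cn(1-\alpha(v))\\
 &=\E\bigl[(X-c)\mathbf 1\{v>X\}-cn\,\mathbf 1\{v\le X\}\bigr]\ .
\end{align*}
Integrating over the users proves the second claim.\qed
\end{proof}

We now return to one class. At every history the depth is nonincreasing and at
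least one. So $D(x)/D(c)\le Q(x)/Q(c)$ for $x\ge c$, and $D(c)\ge Q(c)$. Under
\eqref{eq:U} it follows that
\begin{equation}\label{eq:state}
 cD(c)-b(x)D(x)\ge\frac{D(c)}{Q(c)}\,\Lambda(x)\ge\Lambda(x)
 \qquad\text{for }x\ge c\ .
\end{equation}

\paragraph{Item 1.}
All later prices are $c$, and there is no rationing at this price because
$D(c)\le nQ(c)\le s$. Thus $W(v)=(v-c)^+$ after every history and price. The
condition $v-p>\delta W(v)$ is then $p<b(v)$, so the users act optimally.

Every price equals $b(x)$ for its cutoff $x$, and earns at most $b(x)D(x)$. For $x>c$
this is less than $cD(c)$ by \eqref{eq:state}. For $x<c$ it equals $xD(x)$. This
function is Lipschitz, and almost everywhere on $(0,c)$ its derivative is
$D(x)-xA(x)f(x)\ge Q(x)-nxf(x)>0$. So the price $c$ is optimal.

\paragraph{Item 2.}
Take any equilibrium and any history $h$. Let $g(p)=\inf_{x\ge p}\Lambda(x)$. Since
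$\Lambda$ is continuous and equals $cQ(c)$ for $x\ge1$, condition \eqref{eq:U} makes
$g$ nonnegative, nondecreasing and positive on $(c,1]$. The function $L$ of
Lemma~\ref{lem:envelope} equals $n(cD(c)-b(x)D(x))$. By \eqref{eq:state}, it is at
least $n\Lambda$ for every cohort, including the first. Keeping only the event
$J=0$, we get
\[
 Y_r\le-n\,\E\Lambda(X)\le-\E\Lambda(x_r)\le-\E\,g(p_r)\ .
\]
Lemma~\ref{lem:account} gives $p(h)=c$. As $h$ was arbitrary, $W(v)=(v-c)^+$ after
every history and price, and this determines the users' decisions.

\paragraph{Item 3.}
If the first leader posts $b(x)$, the cutoff is at most $x$, by
Theorem~\ref{thm:floor} and \eqref{eq:range}. He earns at least $b(x)Q(x)>cQ(c)$,
whereas posting $c$ earns $cQ(c)$.\qed

\subsection{Remaining Proofs}\label{app:rest}
\begin{proof}[of the bounds in Theorem~\ref{thm:welfare}]
Since $p_{mon}\ge c$, condition \eqref{eq:U} gives
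$cQ(c)\ge b(p_{mon})Q(p_{mon})\ge(1-\delta)\texttt{REV}_{mon}$.

On $(0,c)$ we have $vf(v)<(1-\delta)Q(v)$, so $v^{1-\delta}Q(v)$ is increasing there.
Thus $Q(v)\le Q(c)(c/v)^{1-\delta}$ and $\int_0^cQ\le cQ(c)/\delta$. Integration by
parts now gives
\[
 \texttt{SW}=cQ(c)+\int_c^1Q\ \ge\ \delta\int_0^1Q=\delta\cdot\texttt{OPT}\ ,
\]
as claimed.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:mixed}, except sharpness]
Existence is Item~2 of Theorem~\ref{thm:floor}, proved below. Fix an equilibrium.
We apply the lemmas of Appendix~\ref{app:main} from a first-round history, so that
every cohort has demands $\lambda_iQ$. Put $\rho_i=n_i/n$. By \eqref{eq:spread}
there is $\kappa>0$ such that
\begin{equation}\label{eq:kappa}
 4\kappa\rho_i>1-\rho_i\quad\text{and}\quad\kappa(\rho_i-1)<1
 \qquad\text{for all }i\ .
\end{equation}
Fix $r$, and let $X_i$ and $U_i$ be as in Lemma~\ref{lem:envelope}. Then
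$Y_r=-\sum_i\lambda_i\E L_i(X_i)$, where
$L_i(x)=cn_i(Q(c)-Q(x))-(x-c)Q(x)$.

We first compare the classes. Let $H_i=\E\min(X_i-c,\kappa cn_i)$. By
Lemma~\ref{lem:envelope},
\[
 H_i=\kappa cn_i-U_i(c+\kappa cn_i)
 =\inf_w\E\Bigl[\kappa c\sum_{0\le k<w}\delta_i^k+\delta_i^w(p_{r+w}-c)\Bigr]\ ,
\]
where $w$ ranges over all stopping rules. All classes face the same prices, and for
each rule the bracket is nondecreasing in $\delta_i$. So $H_i$ is nondecreasing in
$\rho_i$. Since $\sum_i\lambda_i(\rho_i-1)=0$, we conclude that
\begin{equation}\label{eq:cheb}
 \sum_i\lambda_i(\rho_i-1)H_i\ge0\ .
\end{equation}

Next, for $x\ge c$ let $\xi=\xi(x)=(x-c)/(nc)$. Concavity and $f(c)=Q(c)/(nc)$ give
$Q(x)\le Q(c)(1-\xi)^+$. Therefore
\begin{equation}\label{eq:Li}
 L_i(x)\ge Q(c)(\rho_i-1)\min(x-c,\kappa cn_i)+ncQ(c)\,\psi_i(\xi)\ ,
\end{equation}
where
$\psi_i(\xi)=\rho_i\min(\xi,1)-\xi(1-\xi)^+-(\rho_i-1)\min(\xi,\kappa\rho_i)$. For
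$\xi\le1$ this equals $\xi^2+(\rho_i-1)(\xi-\kappa\rho_i)^+$. There are three cases.
\begin{itemize}
\item If $\xi\le1$, and $\rho_i\ge1$ or $\xi\le\kappa\rho_i$, then
$\psi_i(\xi)\ge\xi^2$.
\item If $\kappa\rho_i<\xi\le1$ and $\rho_i<1$, minimizing the quadratic gives
$\psi_i(\xi)\ge(1-\rho_i)\bigl(\kappa\rho_i-(1-\rho_i)/4\bigr)$.
\item If $\xi>1$, then $\psi_i(\xi)\ge\rho_i\bigl(1-\kappa(\rho_i-1)^+\bigr)$.
\end{itemize}
By \eqref{eq:kappa}, there is thus $\eta>0$ with $\psi_i(\xi)\ge\min(\xi^2,\eta)$ for
all $i$ and all $\xi\ge0$. We average \eqref{eq:Li}, use \eqref{eq:cheb}, and keep
for each class only the event $J=0$. This gives
\[
 Y_r\le-\frac{ncQ(c)}{N}\,\E\min\bigl(\xi(p_r)^2,\eta\bigr)\ ,
\]
and Lemma~\ref{lem:account} applies.\qed
\end{proof}

The existence proof uses two standard facts~\cite[Chapters 17 and 18]{AB}. First, a
correspondence from a nonempty compact convex subset of a Banach space to itself,
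with closed graph and nonempty convex values, has a fixed point. Second, a
correspondence between compact metric spaces, with closed graph and nonempty
values, has a Borel selection, which can be chosen to minimize a given jointly
continuous function.

\begin{proof}[of Theorem~\ref{thm:floor}, Item 2]
Let $\mathcal A$ be the set of tuples of nonincreasing depths
$A_i:[0,1]\to[1,n_i]$. It is compact in $L^1$. Let $\mathcal W$ be the set of tuples
of nondecreasing $1$-Lipschitz functions on $[0,N]$ that vanish at $0$. It is convex
and compact in the uniform norm.

A triple $(A,p,W)$, where $W$ is the payoff promised from the next round on,
determines cutoffs in $[0,N]$ by \eqref{eq:cutoff}. It therefore determines
$\theta$, the revenue $R(A,p,W)$, the next depth $T(A,p,W)$, and the current payoffs
$V(A,p,W)\in\mathcal W$ given by
\[
 V_i(v)=(1-\theta)\,\delta_iW_i(v)+\theta\max\{v-p,\ \delta_iW_i(v)\}\ .
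\]
All these maps are continuous.

Call $S\subseteq\mathcal A\times\mathcal W$ \emph{admissible} if it is compact and
all its sections $S(A)$ are nonempty and convex. For admissible $S$, define
\begin{align*}
 C_S(A,p)&=\{W:W\in S(T(A,p,W))\}\ ,\\
 \underline R_S(A)&=\sup_p\ \min_{W\in C_S(A,p)}R(A,p,W)\ ,\\
 F_S(A)&=\{(p,W):W\in C_S(A,p),\ R(A,p,W)\ge\underline R_S(A)\}\ .
\end{align*}
The correspondence $C_S$ has a closed graph, and its values are nonempty by the
fixed point theorem. Hence $\underline R_S$ is lower semicontinuous and $F_S$ has a
closed graph. The set $F_S(A)$ is nonempty, as it contains a maximizer of $R$ over
all pairs $(p,W)$ with $W\in C_S(A,p)$. Let $\Phi S(A)$ be the set of averages
$\int V(A,\cdot)\,d\mu$ over probability measures $\mu$ on $F_S(A)$. By weak
compactness of probability measures, $\Phi S$ is admissible. If $S\subseteq S'$,
then $C_S\subseteq C_{S'}$ and $\underline R_S\ge\underline R_{S'}$, so
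$F_S\subseteq F_{S'}$ and $\Phi S\subseteq\Phi S'$.

The sets $S_0=\mathcal A\times\mathcal W$ and $S_{k+1}=\Phi S_k$ thus decrease to an
admissible set $S$. We have $C_S=\bigcap_kC_{S_k}$. By compactness, the minimum of
$R$ over $C_{S_k}(A,p)$ increases to its minimum over $C_S(A,p)$. Hence
$\underline R_{S_k}\uparrow\underline R_S$ and $F_S=\bigcap_kF_{S_k}$. If
$(A,\bar W)\in S$, then for each $k$ the point $\bar W$ is the average of
$V(A,\cdot)$ under a measure on $F_{S_k}(A)$. A weak limit point of these measures
lies on $F_S(A)$ and has the same average. Choose such a measure $\mu(A,\bar W)$,
and a minimizer $W^-(A,p)$ of $R$ over $C_S(A,p)$, by Borel selections.

The strategies keep a state $(A,\bar W)\in S$, which starts with all depths equal
to one. The signal draws $(p,W)$ from $\mu(A,\bar W)$, and the prescribed price is
$p$. If the leader posts $p'\ne p$, the pair is replaced by $(p',W^-(A,p'))$. Users
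follow the cutoffs of the resulting pair $(p,W)$, and the next state is
$(T(A,p,W),W)\in S$. The promises solve the users' Bellman equations, whose bounded
solutions are unique because $\delta_i<1$. So the promises are the optimal payoffs,
and the cutoffs are optimal. A deviating leader earns at most
$\underline R_S(A)$, which is at most his prescribed revenue.\qed
\end{proof}

\section{Tightness of the Bounds}\label{app:tight}
\begin{proof}[of tightness in Theorem~\ref{thm:welfare}]
Let $s=\infty$ and let $\eps>0$ be small. We specify $Q$ on $[0,1-\eps]$, and spread
the remaining mass over $[1-\eps,1]$ with an increasing density that keeps $f$
continuous. Then $\varphi$ is strictly increasing on this last interval.

For revenue, take $Q(v)=(v+\eps)^{-1-\eps}$, so that
$\varphi(v)=\eps(v-1)/(1+\eps)$ on $[0,1-\eps]$. This demand is strictly regular.
Equation \eqref{eq:foc} reads $c+\eps=n(1+\eps)c$, so $cQ(c)\le\eps^{-\eps}/n$. On
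the other hand, $\texttt{REV}_{mon}\ge1-\eps$. The ratio of the two revenues thus
tends to $1/n=1-\delta$ as $\eps\to0$.

For welfare, fix $0<\gamma<1-\delta$. Take $Q(v)=v^{-\gamma}$ on $[\eps,1-\eps]$,
extended to $[0,\eps]$ by its tangent. Then $vf(v)\le\gamma Q(v)$ on $[0,1-\eps]$.
So $c>1-\eps$, and \eqref{eq:U} follows from \eqref{eq:Lprime}. As $\eps\to0$, we
have $\texttt{SW}\le Q(1-\eps)\to1$ and
$\texttt{OPT}\ge\int_\eps^{1-\eps}v^{-\gamma}dv\to1/(1-\gamma)$. Now let
$\gamma\to1-\delta$.\qed
\end{proof}

\begin{proof}[of sharpness in Theorem~\ref{thm:mixed}]
Let $\rho_1<1<\rho_2$, so that $\lambda_1=(\rho_2-1)/(\rho_2-\rho_1)$. Here
$Q(c)=nc$. Suppose that the first leader posts $c(1+u)$, where
$u=(1-\rho_1)/(2\rho_1)$. This price is at most $c+n_1cu<1$. By
Theorem~\ref{thm:floor} and \eqref{eq:range}, all users of class $1$ above
$c+n_1cu$ accept. The leader earns at least
\[
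 cQ(c)\,\lambda_1(1+u)(1-\rho_1u)
 =cQ(c)\,\lambda_1\frac{(1+\rho_1)^2}{4\rho_1}\ .
\]
This exceeds $cQ(c)$ exactly when $(1-\rho_1)(\rho_2-1)>4\rho_1$, which is the strict
reverse of \eqref{eq:spread}.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:small}]
Here $p_{eq}=1-s\ge e_\delta s$. We construct an equilibrium in which every leader
fills his block, and then use it to deter deviations from $\bar p$.

\emph{Filling paths.} For a depth $A$, let $x(A)$ solve $D(x)=s$. It is continuous
in $A$ for the $L^1$ norm, and $x(A)\ge p_{eq}$. After a round with cutoff
$x\ge p_{eq}$ and no rationing, the next total demand at $x$ is $Q(x)\le s$. So if
every round uses the cutoff that fills its block, these cutoffs satisfy
$x_0\ge x_1\ge\dots\ge p_{eq}$. Give round $k$ the price
\[
 P_k=(1-\delta)\sum_{j\ge0}\delta^jx_{k+j}\ ,
\]
and put $P(A)=P_0$. The payoff $\delta^k(v-P_k)$ from accepting in round $k$ has
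increments $(1-\delta)\delta^k(x_k-v)$ and tends to zero. Hence it is optimal to
accept in the first round with $v>x_k$.

\emph{Responses to other prices.} Fix $A$. For $x\ge0$, let $W_x$ be the users'
optimal payoff on the filling path that follows a round with cutoff $x$, and let
$\pi(x)=x-\delta W_x(x)$. The function $\pi$ is continuous, with $\pi(0)=0$ and
$\pi(x)\ge(1-\delta)x$. If $x\ge x(A)$, the cutoffs $x_0'=x,x_1',x_2',\dots$ are
nonincreasing, and so $\pi(x)=(1-\delta)\sum_k\delta^kx_k'$. In particular,
$\pi(x(A))=P(A)$.

In the \emph{filling profile}, the leader posts $P(A)$. Users answer a price
$p\ge P(A)$ with the smallest cutoff $x\ge x(A)$ such that $\pi(x)=p$. They answer a
lower price with the smallest $x\ge0$ such that $\pi(x)=p$. By \eqref{eq:cutoff},
these responses are optimal.

\emph{No price earns more than $sP(A)$.} This is clear for $p\le P(A)$, and for
prices with cutoff at least one. Otherwise the cutoff $x$ leaves free space
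$u=s-D(x)\ge0$. Let $y_k$ and $y_k'$ be the masses above $p_{eq}$ that are left out
in round $k$, without and with the deviation. Every later round receives and
includes a mass $s$ above $p_{eq}$. So $y_k=\delta^ky_0$ and
$y_k'=\delta^k(y_0+u)$. On both paths the cutoffs are nonincreasing, so the depth
below the cutoff of round $k$ is $B_k=a_k+\delta^kA\ge a_{k+1}$. Hence
\[
 \delta^ku=y_k'-y_k=\int_{x_k}^{x_k'}B_k\ ,\qquad\text{and so}\qquad
 x_k'-x_k\le\frac{\delta^ku}{a_{k+1}}\ .
\]
It follows that $p\le P(A)+e_\delta u$. The revenue is at most
$(P(A)+e_\delta u)(s-u)\le sP(A)$, because $P(A)\ge p_{eq}\ge e_\delta s$. The
filling profile is thus an equilibrium from every depth.

\emph{Sustaining $\bar p$.} Write $\bar p=p_{eq}+\eps$. As long as no other price
has been posted, the leader posts $\bar p$ and users answer it with the cutoff
$\bar p$, which is optimal for them. Any other price triggers the filling profile,
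starting with the response to that price.

On the path, the depth in round $t$ is $a_t$ up to $\bar p$ and one above it. The
filling path from this depth has $x_0\le\bar p$, $y_0=(a_t-1)\eps$, and
$B_k=a_{t+k}\ge a_t$ on $[p_{eq},\bar p]$. Since $1-1/a_t\le\delta$, we get
$x_k-p_{eq}\le\delta^{k+1}\eps$. A deviation therefore earns at most
\[
 sP(A)\le sp_{eq}+\frac{\delta s}{1+\delta}\,\eps\ .
\]
Posting $\bar p$ earns $\bar p(s-\eps)=sp_{eq}+(s-\bar p)\eps$. This is at least as
large, because $\bar p\le s/(1+\delta)$.\qed
\end{proof}

\end{document}
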